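# The Exact Minimax Constant of MMD Estimation, with Explicit Bounds for HSIC and KSD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum mean discrepancy (MMD) cannot be estimated from samples of sizes $n$ and $m$ faster than $n^{-1/2}+m^{-1/2}$. Existing results leave the leading constant undetermined. We determine it for every kernel on every measurable space. If the feature map has diameter $D<\infty$, the minimax mean squared error is $(1+o(1))\frac{D^2}{4}(\frac1n+\frac1m)$, with an explicit remainder that does not depend on the kernel. A shifted plug-in estimator attains this value, whereas the usual plug-in estimator loses a factor of two for the Gaussian kernel. We also find the exact limit of the minimax error probability at all confidence levels above $91.7\%$. If $D=\infty$, no estimator has any uniform accuracy. For the Hilbert–Schmidt independence criterion (HSIC) and the kernel Stein discrepancy (KSD), we give explicit two-sided bounds under conditions that are also necessary.

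**Keywords:** maximum mean discrepancy, exact minimax constant, Hilbert–Schmidt independence criterion, kernel Stein discrepancy, Gaussian quadratic forms

## 1 Introduction

A kernel maps probability measures to elements of a reproducing kernel Hilbert space (RKHS), where distances between them are easy to compute. This construction gives MMD for comparing two distributions (Gretton et al., 2012), HSIC for measuring dependence (Gretton et al., 2005), and KSD for assessing the fit to a target (Chwialkowski et al., 2016; Liu et al., 2016).

For bounded kernels, the standard estimators of these quantities converge at the parametric rate. Lower bounds of the same order were first proved for special kernels on Euclidean space, by Tolstikhin et al. (2016) for MMD and by Kalinke and Szabó (2024) for HSIC. Cribeiro-Ramallo et al. (2026a,b) obtained them for all three discrepancies on topological spaces, assuming suitable characteristic properties of the kernel. Gogolashvili (2026) determined the KSD risk over a moment class up to constant factors, and showed that the plug-in estimator can be suboptimal there.

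To our knowledge, the exact leading constant has remained open, even for MMD with the Gaussian kernel. Classical efficiency theory does not supply it. At $P=Q$ the MMD is not differentiable, and the sampling noise in all directions of the RKHS contributes to the error. We show that, in the worst case, the problem is nevertheless asymptotically no harder than estimating the difference of two Bernoulli means. Our **contributions** are as follows.

(i) We find the exact asymptotic minimax mean squared error of MMD estimation for every bounded kernel and every ratio of sample sizes, together with an estimator attaining it.

(ii) The MMD theorem of Cribeiro-Ramallo et al. (2026b) says that a limiting minimax error probability is positive for some $B>0$. We bound it below explicitly for every $B>0$, and compute it exactly for $B>\sqrt{3/8}\,D$. For unbounded kernels it equals one.

(iii) We identify how the minimax risks of HSIC and KSD depend on the kernel, up to explicit factors.

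None of these results needs a topology or a characteristic kernel.

Section 2 fixes notation and Section 3 states the results. Appendix A contains the proofs, which use the auxiliary results of Appendix B and the published results recalled in Appendix C.

## 2 Notations

**General:** We write $a_+=\max(a,0)$ and $N=\min(n,m)$. The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector and the operator norm of an operator. The closed $\delta$-neighborhood of an interval $I$ is $I^\delta$.

**Probability:** The variables $g,g_1,g_2,\dots$ are independent standard normal, and $\gamma(u)=\Pr(|g|>u)$. The function $e^{u^2/2}\gamma(u)$ is decreasing, so
$$\gamma(v)\le\gamma(u)\,e^{-(v^2-u^2)/2}\qquad(v\ge u\ge0).\tag{1}$$

**Kernels:** Let $K$ be a measurable kernel on a measurable space $\mathcal X$, with feature map $\varphi(x)=K(\cdot,x)$. Put
$$D=\sup_{x,y}\|\varphi(x)-\varphi(y)\|,\qquad \kappa=\sup_x\|\varphi(x)\|.$$
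Thus $D=0$ iff $K$ is constant, and $D<\infty$ iff $K$ is bounded. Let $\mathcal P_1(K)$ be the set of probability measures under which $\varphi$ is Bochner integrable. Under such a measure $P$, the vector $\varphi(X)$ lies almost surely in a separable subspace, where our computations take place. Its mean is $\mu_K(P)$. When $D<\infty$, its covariance operator is $\Sigma_P$.

**Maximum mean discrepancy:** For $P,Q\in\mathcal P_1(K)$, let $\mathrm{MMD}(P,Q)=\|\mu_K(P)-\mu_K(Q)\|$. The data are independent samples $X_{1:n}\sim P^n$ and $Y_{1:m}\sim Q^m$. The plug-in estimator is
$$V=\Big\|\frac1n\sum_{i}\varphi(X_i)-\frac1m\sum_{j}\varphi(Y_j)\Big\|.$$

**Hilbert–Schmidt independence criterion:** Let $d\ge2$ and $K=\otimes_{i=1}^dK_i$, with $\varphi_i,D_i,\kappa_i$ defined from $K_i$. For $P\in\mathcal P_1(K)$ with marginals $P_i\in\mathcal P_1(K_i)$, let $C_K(P)=\mu_K(P)-\otimes_i\mu_{K_i}(P_i)$ and $\mathrm{HSIC}(P)=\|C_K(P)\|$.

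**Kernel Stein discrepancy:** The only property we use of a Stein kernel $K$ for a target $P_0$ is $\mu_K(P_0)=0$. Then $\mathrm{KSD}(P)=\|\mu_K(P)\|$ for $P\in\mathcal P_1(K)$. For HSIC and KSD, the data are $X_{1:n}\sim P^n$.

## 3 Results

For $F\in\{\mathrm{MMD},\mathrm{HSIC},\mathrm{KSD}\}$, define the minimax risk and the minimax error probability by
$$\mathcal R(F)=\inf_{\hat F}\sup\,\mathbb E(\hat F-F)^2,\qquad \mathcal E(F;s)=\inf_{\hat F}\sup\,\Pr\big(|\hat F-F|\ge s\big).$$
The infima run over all estimators, and the suprema over all distributions for which $F$ was defined above. Cribeiro-Ramallo et al. (2026b) use the criterion $\mathcal E$.

Our lower bounds come from Bernoulli submodels. The main work is to match them in the full model. The plug-in estimator is biased upward, and subtracting a constant reduces its error near $P=Q$ at the price of a new bias elsewhere. The shift that is needed grows with the trace of the covariance. The shift that can be afforded shrinks as the top eigenvalue grows. A geometric inequality shows that the needed shift is always affordable.

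### 3.1 Maximum Mean Discrepancy

**Lemma 1 (Trace and top eigenvalue).** *If $D<\infty$, then every $P\in\mathcal P_1(K)$ satisfies*
$$\|\Sigma_P\|\le \frac{D^2}4,\qquad \operatorname{tr}\Sigma_P\le \frac{D^2}2,\qquad \operatorname{tr}\Sigma_P+2\|\Sigma_P\|\le\frac{3D^2}4 .$$

The first two inequalities are the classical bounds of Popoviciu and Jung type (see Lim and McCann, 2020). The third gives the trade-off we need.

For $0<D<\infty$ and $N\ge2$, put
$$\tau=\frac D2\sqrt{\frac1n+\frac1m},\qquad \hat v_X=\frac1{n(n-1)}\sum_{i<j}\|\varphi(X_i)-\varphi(X_j)\|^2,$$
and define $\hat v_Y$ in the same way. Let
$$\hat t=\frac{\hat v_X/n+\hat v_Y/m}{\tau^2},\qquad \hat w=\frac{(\hat t-1)_+}{2}.$$
Our estimators use only $D$ and the Gram matrix:
$$\hat F^*=\big(V-\tau\sqrt{\hat w}\big)_+,\qquad \hat F^{(u)}=\max\{u\tau,\;V-u\tau\hat w/2\}.$$

**Theorem 2 (Exact minimax constant of MMD).** *Let $K$ be a nonconstant kernel.*

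(i) *If $D<\infty$ and $N\ge2$, then*
$$1-4\pi N^{-1/2}\;\le\;\frac{\mathcal R(\mathrm{MMD})}{\frac{D^2}{4}\left(\frac1n+\frac1m\right)}\;\le\;\big(1+3N^{-1/4}\big)^2 .$$
*The estimator $\hat F^*$ satisfies the upper bound.*

(ii) *If $D<\infty$, then $\liminf_{N\to\infty}\mathcal E(\mathrm{MMD};u\tau)\ge\gamma(u)$ for all $u>0$, and*
$$\lim_{N\to\infty}\mathcal E(\mathrm{MMD};u\tau)=\gamma(u)\qquad\text{for all }u>\sqrt3 .$$
*More precisely, whenever $\sqrt3\le u<u'$,*
$$\limsup_{N\to\infty}\,\sup_{P,Q}\Pr\big(|\hat F^{(u)}-\mathrm{MMD}(P,Q)|\ge u'\tau\big)\le\gamma(u).\tag{2}$$

(iii) *If $D=\infty$, then $\mathcal E(\mathrm{MMD};s)=1$ for all $n,m$ and all $s>0$.*

Two consequences follow.

**Corollary 3 (Value of the known lower bound).** *If $0<D<\infty$, then for every $B>0$,*
$$\liminf_{n,m\to\infty}\mathcal E\big(\mathrm{MMD};B(n^{-1/2}+m^{-1/2})\big)\ge\gamma\big(2\sqrt2\,B/D\big),$$
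*with equality if $B>\sqrt{3/8}\,D$.*

**Corollary 4 (The plug-in estimator).** *Let $0<D<\infty$. The worst-case mean squared error of $V$ is $(\frac1n+\frac1m)\sup_P\operatorname{tr}\Sigma_P$. For the Gaussian kernel on Euclidean space, this is asymptotically twice the minimax risk. In contrast, for every such $K$ and every $u>3$, the estimator $V$ attains the limit $\gamma(u)$ in Theorem 2(ii).*

**Remark 5.**

- **Comparison with known lower bounds.** Cribeiro-Ramallo et al. (2026b) prove that the left-hand side in Corollary 3 is positive for some $B>0$. They assume a characteristic kernel and a bounded continuous function that is not almost surely constant. We only exclude constant kernels, for which MMD vanishes identically. Tolstikhin et al. (2016) treat radial kernels, up to constant factors.
- **Unbounded kernels.** By (iii), parametric upper bounds for unbounded kernels can never hold uniformly over $\mathcal P_1(K)$. This is an instance of the phenomenon of Bahadur and Savage (1956).
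- **Range of confidence levels.** Since $\gamma(\sqrt3)\approx0.0833$, part (ii) covers the $95\%$ and $99\%$ levels. We do not prove that its lower bound is attained for $u\le\sqrt3$.

### 3.2 Hilbert–Schmidt Independence Criterion

With the convention $0\cdot\infty=0$, let
$$L=\max_{i<j}\frac{D_iD_j}{4}\prod_{l\ne i,j}\kappa_l .$$
If $L=0$, then some $K_i$ is zero or at most one $K_i$ is nonconstant, and HSIC vanishes identically.

**Theorem 6 (Minimax risk of HSIC).** *If $0<L<\infty$, then*
$$1-4\pi n^{-1/2}\le \frac{n\,\mathcal R(\mathrm{HSIC})}{L^2}\le\begin{cases}4\big(1+\sqrt{3/n}\big)^2,&d=2,\\ 16d^6,&d>2,\end{cases}$$
*and $\liminf_n\mathcal E(\mathrm{HSIC};uL/\sqrt n)\ge\gamma(u)$ for all $u>0$. If $L=\infty$, then $\mathcal E(\mathrm{HSIC};s)=1$ for all $n$ and $s>0$.*

**Remark 7.** The lower bounds of Kalinke and Szabó (2024) and Cribeiro-Ramallo et al. (2026b) concern kernels for which HSIC characterizes independence. Theorem 6 replaces this by the necessary condition $L>0$ and identifies the dependence on the kernels. For $d=2$, an asymptotic factor of two in root mean squared error remains open.

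### 3.3 Kernel Stein Discrepancy

**Theorem 8 (Minimax risk of KSD).** *Let $K$ be a Stein kernel for $P_0$. If $0<\kappa<\infty$ and $n\ge2$, then*
$$\big(1-4\pi n^{-1/2}\big)\frac{\kappa^2}{4n}\le\mathcal R(\mathrm{KSD})\le\big(1+3n^{-1/4}\big)^2\frac{D^2}{4n},$$
*where $D\le2\kappa$, and $\liminf_n\mathcal E(\mathrm{KSD};u\kappa/(2\sqrt n))\ge\gamma(u)$ for all $u>0$. If $\kappa=\infty$, then $\mathcal E(\mathrm{KSD};s)=1$ for all $n$ and $s>0$.*

**Remark 9.** Theorem 8 holds for each target, so it implies the general-domain lower bound of Cribeiro-Ramallo et al. (2026a,b), which takes a supremum over targets. Its last statement shows that unbounded Stein kernels require a restriction of the model, such as the moment class of Gogolashvili (2026).

## Appendix A. Proofs

Theorem 2(i) uses Lemmas 1, B.1(a) and B.4. Theorem 2(ii) also uses Lemmas B.1(b), B.2 and B.3. All lower bounds reduce to Lemma B.4.

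### A.1 Proof of Lemma 1

The case $D=0$ is trivial, so rescale to $D=2$. Let $\xi=\varphi(X)$, and let $\xi'$ be an independent copy. Then $\operatorname{tr}\Sigma_P=\frac12\mathbb E\|\xi-\xi'\|^2\le2$. The first inequality follows from the third, because $\|\Sigma_P\|\le\operatorname{tr}\Sigma_P$.

For the third, approximate $\xi$ in $L^2$ by variables taking finitely many values in $\varphi(\mathcal X)$. We may thus assume that $\xi$ takes values in a finite set $A$ of diameter at most $2$ in a Euclidean space. Fix a unit vector $e$. We show that $A$ lies in two balls of radius $2$ whose centers differ by $2e$. This is also a consequence of the classical completion of a set to a body of constant width.

Every law on $(A+e)\cup(A-e)$ is a mixture, with weights $p\ge1-p$, of the laws of $\xi_1\pm e$ and $\xi_2\mp e$, where $\xi_1,\xi_2$ are independent and $A$-valued. Put $v_i=\mathbb E\|\xi_i-\mathbb E\xi_i\|^2$ and $\delta=\|\mathbb E\xi_1-\mathbb E\xi_2\|$. Then
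$$v_1+v_2+\delta^2=\mathbb E\|\xi_1-\xi_2\|^2\le4.$$
The total variance of the mixture is therefore at most
$$p(4-\delta^2)+p(1-p)(\delta+2)^2=p(\delta+2)\big(4-p(\delta+2)\big)\le4 .$$
By Theorem C.1, there is a point $c$ with $\|z-c\pm e\|\le2$ for all $z\in A$. Equivalently,
$$\|z-c\|^2+2|\langle z-c,e\rangle|\le3.$$
This forces $|\langle z-c,e\rangle|\le1$, and hence $\|z-c\|^2+2\langle z-c,e\rangle^2\le3$. Taking expectations gives $\operatorname{tr}\Sigma_P+2\langle e,\Sigma_Pe\rangle\le3$. Maximize over $e$. ∎

### A.2 Proof of Theorem 2

**Lower bounds.** Take $x,y$ with $D'=\|\varphi(x)-\varphi(y)\|>0$, and let $P_p=p\delta_x+(1-p)\delta_y$. For $q\le p$ we have $\mathrm{MMD}(P_p,P_q)=D'(p-q)$. If $D<\infty$, Lemma B.4(a,b) gives
$$\mathcal R\ge(1-4\pi N^{-1/2})(D'/D)^2\tau^2,\qquad \liminf\mathcal E(\mathrm{MMD};u\tau)\ge\gamma(uD/D').$$
Let $D'\to D$. If $D=\infty$, an error $s$ in MMD corresponds to an arbitrarily small error $s/D'$ in $p-q$, so Lemma B.4(c) proves (iii).

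**Normalization.** Now let $D<\infty$ and fix $P,Q$. Put $\theta=(\mu_K(P)-\mu_K(Q))/\tau$ and $r=\|\theta\|$. Let $\xi_1,\dots,\xi_{n+m}$ be the vectors
$$\frac{\varphi(X_i)-\mu_K(P)}{n\tau},\qquad-\frac{\varphi(Y_j)-\mu_K(Q)}{m\tau},$$
and let $S$ be their sum. They are independent and centered, $\|\xi_i\|\le2N^{-1/2}$, and $V/\tau=\|\theta+S\|$. Define
$$t=\sum_i\mathbb E\|\xi_i\|^2,\qquad\lambda=\sum_i\|\operatorname{Cov}\xi_i\|,\qquad w=\frac{(t-1)_+}2.$$
The pair $(t,\lambda)$ is a convex combination of $4D^{-2}(\operatorname{tr}\Sigma_P,\|\Sigma_P\|)$ and the corresponding pair for $Q$. Lemma 1 gives $\lambda\le1$, $t\le2$ and $t+2\lambda\le3$. Hence
$$0\le w\le\tfrac12,\qquad t\le1+2w,\qquad \|\operatorname{Cov}S\|\le\lambda\le1-w.\tag{3}$$

The statistic $4\hat v_X/D^2$ is an order-two U-statistic with mean $4\operatorname{tr}\Sigma_P/D^2$ and a kernel taking values in $[0,2]$. By Hoeffding's (1948) bound, its variance is at most $2/n$ times the variance of that kernel, hence at most $2/n$. The same holds for $Y$. Thus $\mathbb E(\hat t-t)^2\le2/N$, and
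$$\mathbb E(\hat w-w)^2\le\frac1{2N}.\tag{4}$$

**Mean squared error.** Let $W=\|\theta+S\|-r$ and $\beta=\mathbb EW$. Jensen's inequality gives $\beta\ge0$, and $|W|\le\|S\|$ gives $\mathbb EW^2\le t$. Put $\delta=(8/N)^{1/4}$.

If $\beta\le2\sqrt w$, then $|\beta-\sqrt w|\le\sqrt w$. By Lemma B.1(a) and (3),
$$\mathbb E(W-\sqrt w)^2=\operatorname{Var}W+(\beta-\sqrt w)^2\le(\sqrt\lambda+\delta)^2+w\le(1+\delta)^2 .$$
If $\beta>2\sqrt w$, then (3) gives
$$\mathbb E(W-\sqrt w)^2=\mathbb EW^2-2\beta\sqrt w+w\le t-3w\le1 .$$
By (4), $\mathbb E(\sqrt{\hat w}-\sqrt w)^2\le\mathbb E|\hat w-w|\le(2N)^{-1/2}$. Taking a positive part cannot increase the distance to $r\ge0$. Therefore
$$\big(\mathbb E(\hat F^*/\tau-r)^2\big)^{1/2}\le1+(8^{1/4}+2^{-1/4})N^{-1/4}\le1+3N^{-1/4},$$
which proves (i).

**Error probability.** Let $\sqrt3\le u<u'$, and now take $0<\delta<(u'-u)/4$. The map $T(y)=\max(u,y-uw/2)$ is nondecreasing and 1-Lipschitz, so $I=\{y:|T(y)-r|\le u\}$ is an interval.

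Let $G$ be centered Gaussian with the covariance of $S$. By (3) and Lemma B.3, $\Pr(\|\theta+G\|\notin I)\le\gamma(u)$. Lemma B.1(b) then gives
$$\Pr\big(|T(V/\tau)-r|>u+3\delta\big)\le\gamma(u)+C_\delta N^{-1/2}.$$
Moreover, $|\hat F^{(u)}/\tau-T(V/\tau)|\le u|\hat w-w|/2$. By (4), this exceeds $\delta$ with probability at most $u^2/(8\delta^2N)$. Both bounds are uniform in $P,Q$, which proves (2). Letting $u\uparrow u'$ gives the limit in (ii). ∎

### A.3 Proof of Corollary 3

We have $B(n^{-1/2}+m^{-1/2})\le(2\sqrt2B/D)\tau$, with equality when $n=m$. Since $\mathcal E$ is nonincreasing in $s$, both claims follow from Theorem 2(ii). ∎

### A.4 Proof of Corollary 4

In the notation of Section A.2, $|W|\le\|S\|$, with equality when $P=Q$. Also, $\tau^2\mathbb E\|S\|^2=\operatorname{tr}\Sigma_P/n+\operatorname{tr}\Sigma_Q/m$. This gives the worst-case error.

For the Gaussian kernel, $D^2=2$. The supremum of $\operatorname{tr}\Sigma_P=1-\|\mu_K(P)\|^2$ is $1$, as uniform laws on many distant points show.

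Finally, (3) gives $\frac23\lambda+\frac13t\le1$. For $3\le u_1<u$, apply Lemma B.2 with $(\alpha,x)=(\frac13,9)$, and Lemma B.1(b) with $\theta=0$ and $I=[0,u_1]$. We obtain $\limsup\sup_{P,Q}\Pr(\|S\|\ge u)\le\gamma(u_1)$. Let $u_1\uparrow u$. ∎

### A.5 Proof of Theorem 6

**Lower bounds.** Choose $i<j$, points $x_i^\pm$ and $x_j^\pm$, and points $x_l$ for $l\ne i,j$. Let $\epsilon$ be a uniform sign, and let $\epsilon'$ be an independent sign equal to $+1$ with probability $p\ge\frac12$. Set $X_i=x_i^{\epsilon}$, $X_j=x_j^{\epsilon\epsilon'}$ and $X_l=x_l$.

The signs $\epsilon$ and $\epsilon\epsilon'$ are centered and have covariance $2p-1$. So this law has HSIC equal to $2L'(p-\frac12)$, where
$$L'=\tfrac14\|\varphi_i(x_i^+)-\varphi_i(x_i^-)\|\,\|\varphi_j(x_j^+)-\varphi_j(x_j^-)\|\prod_{l\ne i,j}\|\varphi_l(x_l)\|.$$
A sample from this law can be simulated from a Bernoulli$(p)$ sample. Apply Lemma B.4 with $m=\infty$, and let $L'\to L$. This also covers $L=\infty$.

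**Upper bound for $d=2$.** If $0<L<\infty$, all the kernels are bounded. Let $\xi,\zeta$ be centered Hilbert-valued variables whose ranges have diameters at most $a,b$. Averaging over an independent copy gives $\|\xi\|^2+\mathbb E\|\xi\|^2\le a^2$, so $\mathbb E\|\xi\|^4\le a^4/4$. The sample mean then satisfies $\mathbb E\|\bar\xi\|^4\le3a^4/(4n^2)$. The same bounds hold for $\zeta$ with $b$.

The empirical version $\hat C$ of the cross-covariance $C=\mathbb E[\xi\otimes\zeta]$ satisfies
$$\hat C-C=\frac1n\sum_k(\xi_k\otimes\zeta_k-C)-\bar\xi\otimes\bar\zeta.$$
By the Cauchy–Schwarz inequality,
$$\big(\mathbb E\|\hat C-C\|^2\big)^{1/2}\le\frac{ab}{2\sqrt n}\big(1+\sqrt{3/n}\big)\le\frac{2ab}{\sqrt n}.\tag{5}$$
For $d=2$ we have $ab=4L$, so the estimator $\|\hat C\|$ satisfies the claim.

**Upper bound for general $d$.** Telescoping gives $C_K(P)=\sum_{j<d}M_j\otimes C_j$. Here $M_j=\otimes_{l<j}\mu_{K_l}(P_l)$, and $C_j$ is the cross-covariance of $\varphi_j$ and $\otimes_{l>j}\varphi_l$.

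Let $\Delta_j$ be the diameter of $\otimes_{l>j}\varphi_l$, and let $\Pi_j=\prod_{l<j}\kappa_l$. Changing one tensor factor at a time gives
$$\Pi_jD_j\Delta_j\le4(d-j)L,\qquad \big(\mathbb E\|\hat M_j-M_j\|^2\big)^{1/2}\le(j-1)\Pi_j/\sqrt n,$$
where hats denote empirical versions. We also have $\|\hat M_j\|\le\Pi_j$ and $\|C_j\|\le D_j\Delta_j$.

The error in the $j$-th term is $\hat M_j\otimes(\hat C_j-C_j)+(\hat M_j-M_j)\otimes C_j$. By (5), the plug-in estimator has root mean squared error at most
$$\sum_{j<d}\frac{4(j+1)(d-j)L}{\sqrt n}\le\frac{4d^3L}{\sqrt n}.\qquad∎$$

### A.6 Proof of Theorem 8

The law $(1-p)P_0+p\delta_x$ has KSD equal to $p\|\varphi(x)\|$, and a sample from it can be simulated from a Bernoulli$(p)$ sample. Lemma B.4 with $m=\infty$ gives all the lower bounds as $\|\varphi(x)\|\to\kappa$.

For the upper bound, repeat the proof of Theorem 2(i) without the second sample. That is, set $1/m=0$ and $N=n$, and replace both $\mu_K(Q)$ and its empirical version by $0$. ∎

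## Appendix B. Auxiliary Results

Lemma B.1 controls the norm of a sum of small independent vectors. Lemmas B.2 and B.3 solve the limiting Gaussian problem. Lemma B.4 collects the Bernoulli lower bounds.

**Lemma B.1 (Norm of a shifted sum).** *Let $\xi_i$ be finitely many independent centered vectors in a separable Hilbert space, with $\|\xi_i\|\le2N^{-1/2}$ and $\sum_i\mathbb E\|\xi_i\|^2\le2$. Put $S=\sum_i\xi_i$ and $\lambda=\sum_i\|\operatorname{Cov}\xi_i\|$. Let $G$ be centered Gaussian with the covariance of $S$. For every vector $\theta$:*

(a) $(\operatorname{Var}\|\theta+S\|)^{1/2}\le\sqrt\lambda+(8/N)^{1/4}$.

(b) *For every interval $I$ and every $\delta>0$,*
$$\Pr(\|\theta+S\|\notin I^{3\delta})\le\Pr(\|\theta+G\|\notin I)+C_\delta N^{-1/2},$$
*where $C_\delta$ depends only on $\delta$.*

*Proof.* Let $h(z)=(\|z\|^2+\delta^2)^{1/2}$. Then $0\le h(z)-\|z\|\le\delta$, $\|\nabla h\|\le1$ and $\|\nabla^2h\|\le1/\delta$. The third derivative of $h$ is bounded by an absolute constant times $\delta^{-2}$.

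(a) Put $Z=\theta+S$ and $Z_i=Z-\xi_i$. Taylor's formula gives
$$|h(Z)-h(Z_i)|\le|\langle\nabla h(Z_i),\xi_i\rangle|+\|\xi_i\|^2/(2\delta).$$
By independence, $\sum_i\mathbb E\langle\nabla h(Z_i),\xi_i\rangle^2\le\lambda$. Also, $\sum_i\mathbb E\|\xi_i\|^4\le8/N$. By Theorem C.2 and Minkowski's inequality, $h(Z)$ has standard deviation at most $\sqrt\lambda+\sqrt{8/N}/(2\delta)$. The standard deviation of $h(Z)-\|Z\|$ is at most $\delta/2$. Take $\delta=(8/N)^{1/4}$.

(b) We use Lindeberg's replacement method. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $I^\delta$ and vanishes outside $I^{2\delta}$, with its first three derivatives bounded in terms of $\delta$ alone. The function $f(z)=\chi(h(\theta+z))$ satisfies
$$\mathbf 1\{\|\theta+z\|\in I\}\le f(z)\le\mathbf 1\{\|\theta+z\|\in I^{3\delta}\},$$
and its third derivative is bounded in terms of $\delta$ alone.

Replace the $\xi_i$ one at a time by independent centered Gaussian vectors $G_i$ with the same covariances. The Taylor terms of order at most two cancel in expectation. For the remainders, $\mathbb E\|G_i\|^4\le3(\mathbb E\|\xi_i\|^2)^2$ gives $\mathbb E\|G_i\|^3\le3\mathbb E\|\xi_i\|^3$, while $\sum_i\mathbb E\|\xi_i\|^3\le4N^{-1/2}$. Hence $|\mathbb Ef(S)-\mathbb Ef(G)|\le C_\delta N^{-1/2}$. ∎

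Székely and Bakirov (2003) proved a comparison of the following kind when the trace is at most one. We need to allow traces larger than one.

**Lemma B.2 (Tails of Gaussian norms).** *Let $(\alpha,x)$ be $(\frac23,3)$ or $(\frac13,9)$. Let $G$ be a centered Gaussian vector whose covariance $\Gamma$ satisfies*
$$(1-\alpha)\|\Gamma\|+\alpha\operatorname{tr}\Gamma\le1.$$
*Then $\Pr(\|G\|>u)\le\gamma(u)$ for all $u\ge\sqrt x$.*

*Proof.* By Theorem C.3, it suffices to treat $u=\sqrt x$. Write $\|G\|^2=\sum_i\lambda_ig_i^2$ with $\lambda_1\ge\lambda_2\ge\cdots$, where we may suppose $\lambda_1>0$. By monotone convergence and rescaling, we may assume that the sum is finite and that $\lambda_1+\alpha\sum_{i\ge2}\lambda_i=1$.

**Reduction to segments.** Since $x>2$ and $\alpha x\ge2$, we have $x>2\sum_i\lambda_i$. By Theorem C.4, the probability $\Pr(\sum_i\lambda_ig_i^2>x)$ does not decrease when the weights are replaced by the majorizing vector $(\lambda_1,\dots,\lambda_1,c\lambda_1)$ with the same sum. Here $\lambda_1$ occurs $k\ge1$ times and $0\le c<1$.

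Put $a_k=1+\alpha(k-1)$, and let $v_k$ be the vector with $k$ entries equal to $1/a_k$, followed by zeros. The new weight vector lies on the segment $[v_k,v_{k+1}]$. We show that on each such segment the probability is largest at an endpoint.

**Segments with $xa_k\ge k+3$.** In polar coordinates, the probability equals $\mathbb E\,h(\sum_i\lambda_i\omega_i^2)$. Here $\omega$ is uniform on the unit sphere of $\mathbb R^{k+1}$, and $h(a)=\Pr(a\chi^2_{k+1}>x)$. The derivative $h'(a)$ is a positive multiple of $a^{-(k+3)/2}e^{-x/(2a)}$, so $h$ is convex on $[0,x/(k+3)]$. All weights on the segment are at most $1/a_k\le x/(k+3)$. The probability is therefore convex along the segment.

**The remaining segment.** Since $xa_k$ equals $2k+1$ or $3k+6$, only the case $x=3$, $k=1$ remains. There the probability is
$$H(c)=\Pr(g_1^2+cg_2^2>3+2c),\qquad0\le c\le1.$$
Let $0<c<1$ and $y=3+2c$. The derivative $H'(c)$ is the density of $g_1^2+cg_2^2$ at $y$, multiplied by $\mathbb E[g_2^2\mid g_1^2+cg_2^2=y]-2$.

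On the conditioning ellipse, write $g_1=\sqrt y\cos\phi$ and $g_2=\sqrt{y/c}\,\sin\phi$. The conditional density of $\phi$ is proportional to $e^{z\cos2\phi}$, where $z=y(1-c)/(4c)$. So the conditional mean of $g_2^2$ is $y(1-A(z))/(2c)$, where $A=I_1/I_0$ is the ratio of modified Bessel functions. Thus $H'(c)$ has the sign of
$$\psi(c)=\frac{3-2c}{3+2c}-A(z).$$
We use the standard identity $A'(z)=1-A(z)^2-A(z)/z$, together with $dz/dc=-(3+2c^2)/(4c^2)$. At any zero of $\psi$ in $(0,1)$, they give
$$\psi'(c)=\frac{9-24c+18c^2-8c^3}{c(1-c)(3+2c)^2}.$$
The numerator is strictly decreasing, since its derivative is $-12(2-3c+2c^2)<0$.

Suppose $\psi(c_0)>0$, and note that $\psi(1)=1/5>0$. If $\psi$ has zeros in $[c_0,1]$, then $\psi'\le0$ at the smallest one and $\psi'\ge0$ at the largest one. By the monotonicity of the numerator, these two zeros coincide. Hence $\psi\ge0$ on $[c_0,1]$. So once $H$ starts to increase it never decreases, and its maximum is at an endpoint.

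**The endpoints.** It remains to show that $\Pr(\chi_k^2>y)\le\gamma(\sqrt x)$ for $y=xa_k$. For $k=1$ this is an equality. For $k=2$ it reads
$$e^{-5/2}<0.0821<\gamma(\sqrt3)\qquad\text{or}\qquad e^{-6}<0.0025<\gamma(3).$$

Let $k\ge3$. The $\chi_k^2$ density $f_k$ is log-concave, with $-(\log f_k)'(y)=(y-k+2)/(2y)$. By Stirling's lower bound for the gamma function, for every $s<\frac12$,
$$\Pr(\chi^2_k>y)\le\frac{2yf_k(y)}{y-k+2}\le\frac{\sqrt{k/\pi}}{y-k+2}\Big(\frac yk\Big)^{k/2}e^{(k-y)/2}\le\frac{\sqrt{k/\pi}}{y-k+2}\cdot\frac{e^{-sy}}{(1-2s)^{k/2}}.$$
The last step is $\log a\le a-1$ with $a=(1-2s)y/k$.

For $y=2k+1$, take $s=\frac14$ and use $k+3\ge2\sqrt{3k}$. The bound is at most
$$\frac{e^{-1/4}(2/e)^{3/2}}{2\sqrt{3\pi}}<0.081<\gamma(\sqrt3).$$
For $y=3k+6$, take $s=\frac25$ and use $2k+8\ge8\sqrt k$. The bound is at most $5^{3/2}e^{-6}/(8\sqrt\pi)<0.002<\gamma(3)$. ∎

**Lemma B.3 (Estimating the norm of a Gaussian mean).** *Let $0\le w\le\frac12$ and $u\ge\sqrt3$. Let $G$ be centered Gaussian with covariance $\Gamma$, where $\operatorname{tr}\Gamma\le1+2w$ and $\|\Gamma\|\le1-w$. For every $\theta$, the statistic $T=\max(u,\|\theta+G\|-uw/2)$ satisfies*
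$$\Pr\big(\big|T-\|\theta\|\big|>u\big)\le\gamma(u).$$

*Proof.* Put $r=\|\theta\|$ and $b=uw/2$. We have
$$\tfrac13\|\Gamma\|+\tfrac23\operatorname{tr}\Gamma\le1+w\le(1+w/2)^2,\tag{6}$$
so Lemma B.2 gives $\Pr(\|G\|>u+b)\le\gamma(u)$. If $T>r+u$, then $\|\theta+G\|>r+u+b$, and hence $\|G\|>u+b$. When $r\le2u$, we always have $T\ge u\ge r-u$, so the claim follows.

Let $r>2u$. Put $e=\theta/r$, $G_e=\langle G,e\rangle$ and $G_\perp=G-G_ee$. Define
$$A_1=\{G_e>0,\ \|G\|>u+b\},\quad A_2=\{G_e<b-u\},\quad A_3=\{\|G_\perp\|^2>5u^2\}.$$
Outside $A_2$, we have $T\ge r+G_e-b\ge r-u$. If $T>r+u$ outside $A_1\cup A_2$, then $0\le r+G_e\le r$, and so
$$\|G_\perp\|^2>(r+u)^2-r^2>5u^2.$$
Thus $\{|T-r|>u\}\subseteq A_1\cup A_2\cup A_3$.

By symmetry, $\Pr(A_1)\le\gamma(u)/2$.

Write $\operatorname{Var}G_e=1-\eta$, so that $w\le\eta\le1$. Then $u-b\ge u(1-\eta/2)$. For $\eta<1$ we have $(1-\eta/2)^2/(1-\eta)\ge1+\eta^2/4$. By (1),
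$$\Pr(A_2)\le\tfrac12\gamma(u)e^{-3\eta^2/8}\le\big(\tfrac12-0.15\,\eta^2\big)\gamma(u).$$
This bound is trivial for $\eta=1$.

The covariance $\Gamma_\perp$ of $G_\perp$ has trace at most $2w+\eta\le3\eta$. Its norm and trace are also at most those of $\Gamma$. With (6), this gives
$$\tfrac13\|\Gamma_\perp\|+\tfrac23\operatorname{tr}\Gamma_\perp\le v:=\min(3\eta,\tfrac32).$$
If $v=0$, then $\Pr(A_3)=0$. Otherwise, Lemma B.2 and (1) give
$$\Pr(A_3)\le\gamma\big(u\sqrt{5/v}\big)\le e^{3/2-15/(2v)}\gamma(u)\le0.014\,v^2\gamma(u)\le0.15\,\eta^2\gamma(u).$$
The third inequality holds because $v^{-2}e^{-15/(2v)}$ increases on $(0,\frac32]$ and $\frac49e^{-7/2}<0.014$. The three bounds sum to $\gamma(u)$. ∎

**Lemma B.4 (Bernoulli lower bounds).** *Observe $n$ Bernoulli$(p)$ and $m$ Bernoulli$(q)$ variables, all independent, with $q\le\frac12\le p$. The value $m=\infty$ means that $q=\frac12$ is known and there is no second sample. Let $\sigma^2=\frac14(\frac1n+\frac1m)$. For estimating $p-q$, with randomized estimators allowed:*

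(a) $\mathcal R(p-q)\ge(1-4\pi N^{-1/2})\sigma^2$.

(b) *$\liminf_{N\to\infty}\mathcal E(p-q;u\sigma)\ge\gamma(u)$ for all $u>0$.*

(c) *For fixed $n,m$, we have $\mathcal E(p-q;s)\to1$ as $s\downarrow0$.*

*Proof.* (a) We may assume $\sqrt N>4\pi$. Apply Theorem C.5 on $[\frac12,\frac12+h]$ with $h^2=\pi/(2\sqrt n)$. The Bayes risk for $p$ is at least
$$\Big(\frac{4n}{1-4h^2}+\frac{4\pi^2}{h^2}\Big)^{-1}\ge\frac1{4n}\Big(1-4h^2-\frac{\pi^2}{nh^2}\Big)=\frac{1-4\pi n^{-1/2}}{4n}.$$
If $m<\infty$, give $q$ the analogous independent prior to the left of $\frac12$. The parameters remain independent under the posterior, so their Bayes risks add.

(b) Fix $a\in(\frac12,1)$, and put $v=a(1-a)$ and $s^2=v(\frac1n+\frac1m)$. Consider
$$p_h=a+\frac{hv}{ns},\qquad q_h=1-a-\frac{hv}{ms},$$
with $q_h=\frac12$ instead if $m=\infty$. For fixed $h\in\mathbb R$, these parameters belong to the model when $N$ is large, and $p_h-q_h=p_0-q_0+hs$.

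The Fisher information for $h$ at $0$ is $v(\frac1n+\frac1m)/s^2=1$. A Taylor expansion of the likelihood and the central limit theorem verify the hypothesis of Theorem C.6, along any sequence with $N\to\infty$. Since $u\sigma/s=u/(2\sqrt v)$, the lower limit is at least $\gamma(u/(2\sqrt v))$. Let $a\downarrow\frac12$.

(c) Take $q=\frac12$ and $p_j=\frac12+2js$ for $1\le j\le k$. For any estimator $\hat\Delta$, the events $\{|\hat\Delta-2js|<s\}$ are disjoint. One of them has probability at most $1/k$ under $p=\frac12$. By the total variation bound, it has probability at most $1/k+2nks$ under its own $p_j$. Let $s\to0$ and then $k\to\infty$. ∎

## Appendix C. External Results

**Theorem C.1 (Lim and McCann, 2020, Theorem 1.1(b)).** *Among laws on a compact subset of a Euclidean space, the largest value of $\mathbb E\|\xi-\mathbb E\xi\|^2$ is the squared radius of the smallest closed ball containing the set.*

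**Theorem C.2 (Efron–Stein inequality; Boucheron et al., 2013, Theorem 3.1).** *Let $Y$ and $Y_i$ be square-integrable functions of finitely many independent variables, where $Y_i$ does not depend on the $i$-th variable. Then $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$.*

**Theorem C.3 (S-inequality for balls; Latała and Oleszkiewicz, 1999).** *Let $G$ be a centered Gaussian vector in a separable Hilbert space. If $\Pr(\|G\|>u_0)\le\gamma(u_0)$ for some $u_0>0$, then $\Pr(\|G\|>u)\le\gamma(u)$ for all $u\ge u_0$.*

**Theorem C.4 (Bakirov, 1995; Roosta-Khorasani and Székely, 2015, Theorem 1).** *Let $\lambda,\lambda'$ be finite nonnegative vectors with the same sum $s$, and let $\lambda'$ majorize $\lambda$. For $x>2s$,*
$$\Pr\Big(\sum_i\lambda_ig_i^2>x\Big)\le\Pr\Big(\sum_i\lambda_i'g_i^2>x\Big).$$

**Theorem C.5 (van Trees inequality, Bernoulli case; Gill and Levit, 1995).** *Let $p$ have prior density $\frac2h\sin^2(\pi(p-a)/h)$ on $[a,a+h]\subset(0,1)$. Every estimator based on $n$ Bernoulli$(p)$ observations has Bayes mean squared error at least*
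$$\Big(n\,\mathbb E\frac1{p(1-p)}+\frac{4\pi^2}{h^2}\Big)^{-1}.$$

**Theorem C.6 (Hájek–Le Cam minimax theorem; van der Vaart and Wellner, 1996, Theorem 3.11.5).** *Suppose that under $P_{k,0}$, for every $h\in\mathbb R$,*
$$\log\frac{dP_{k,h}}{dP_{k,0}}=hZ_k-\frac{h^2}2+o_P(1),$$
*where $Z_k$ converges in law to $g$. Then all statistics $T_k$ and all $u>0$ satisfy*
$$\sup_{J\subset\mathbb R\text{ finite}}\ \liminf_{k\to\infty}\ \max_{h\in J}P_{k,h}(|T_k-h|>u)\ge\gamma(u).$$

## References

- R. R. Bahadur and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27.
- N. K. Bakirov (1995). Comparison theorems for distribution functions of quadratic forms of Gaussian vectors. *Theory of Probability and Its Applications* 40.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
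- K. Chwialkowski, H. Strathmann and A. Gretton (2016). A kernel test of goodness of fit. *ICML*.
- J. Cribeiro-Ramallo, A. Aich, F. Kalinke, A. B. Aich and Z. Szabó (2026a). The minimax lower bound of kernel Stein discrepancy estimation. *AISTATS*.
- J. Cribeiro-Ramallo, F. Kalinke and Z. Szabó (2026b). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.
- R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- D. Gogolashvili (2026). Minimax estimation of kernel Stein discrepancy: trace versus Hilbert–Schmidt scales. arXiv:2607.03367.
- A. Gretton, O. Bousquet, A. Smola and B. Schölkopf (2005). Measuring statistical dependence with Hilbert–Schmidt norms. *ALT*.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola (2012). A kernel two-sample test. *Journal of Machine Learning Research* 13.
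- W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.
- F. Kalinke and Z. Szabó (2024). The minimax rate of HSIC estimation for translation-invariant kernels. *NeurIPS*.
- R. Latała and K. Oleszkiewicz (1999). Gaussian measures of dilatations of convex symmetric sets. *Annals of Probability* 27.
- T. Lim and R. J. McCann (2020). Geometrical bounds for the variance and recentered moments. arXiv:2001.11851.
- Q. Liu, J. Lee and M. Jordan (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.
- F. Roosta-Khorasani and G. J. Székely (2015). Schur properties of convolutions of gamma random variables. *Metrika* 78. arXiv:1601.04731.
- G. J. Székely and N. K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields* 126.
- I. Tolstikhin, B. Sriperumbudur and B. Schölkopf (2016). Minimax estimation of maximum mean discrepancy with radial kernels. *NeurIPS*.
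- A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
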